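# One Minimum per Ball Is Enough: A Short Proof That a Known Number of Local Maxima Can Be Computed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kosheleva, Ceberio, and Kreinovich proved that if we know the exact number of local maxima of a computable function on a computable compact metric space, then we can compute all these maxima. Their proof relies on a theorem from constructive analysis that turns suitably chosen annuli into computable sets. We give a short proof that works directly from the definitions. It tests a ball by checking that one explicit function has a positive minimum over the whole space. For completeness, we also reprove their result that knowing two different positive candidates for the number of local maxima is not sufficient.

## 1 Computing Local Maxima: Formulation of the Problem

**Why local maxima.** Peaks often carry the information that we want from data: they mark the lines of a spectrum, the sources in an image, or the clusters in a sample; see, e.g., [3, 6]. It is therefore useful to know when all the peaks of a function can be computed.

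**What is known.** Kosheleva, Ceberio, and Kreinovich [3] showed that, for a computable function on a computable compact set, it is enough to know how many local maxima there are. Theirs is the only earlier proof that we know of.

Their algorithm looks for disjoint balls, in each of which the value at the center exceeds the maximum over a surrounding annulus. To compute this maximum, they need the annulus to be a computable set. For this purpose they use a theorem, cited from Bishop [1], that selects suitable inner and outer radii from two given intervals. Each ball thus involves four rational bounds and two auxiliary real radii. The proof of termination then fits one annulus inside another.

**What we do in this paper.** We show that no subset of the space needs to be made computable. We replace the annuli by formula (1) below, which has three effects:

- Bishop's theorem is no longer needed: the test is evaluated on the finite approximating sets that come with the input.
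- A single rational radius serves all the balls.
- Termination follows from continuity of the test, with no nested annuli.

**Where the ideas come from.** The plan of searching for disjoint balls, each of which must contain a local maximum, is from [3]. A similar counting argument, for finite sets of known size, appears in Le Roux and Ziegler [5, Lemma 2.8]. It is also standard that strict upper bounds on a maximum can be confirmed under weaker assumptions than those needed to compute this maximum; see, e.g., [2, Proposition 2.12] and [7]. Our contribution is to observe that such a one-sided test suffices here, and to express it by a single formula. The proofs below use none of these results.

## 2 Definitions: A Brief Reminder

We use the same notions of computability as [3].

**Computable numbers.** To *compute* a real number means to produce, for each given $k$, a rational number within $2^{-k}$ of it.

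**Computable sets.** A *computable set* is a complete metric space $(X,d)$ with a dense sequence $x_1,x_2,\ldots$ and with algorithms that compute:

- the distance $d(x_i,x_j)$, given $i$ and $j$;
- a number $N(k)$, given $k$, such that each $x_i$ is within $2^{-k}$ of one of the points $x_1,\ldots,x_{N(k)}$.

A finite union of closed balls is closed, so the last property extends from the points $x_i$ to all points of $X$. In particular, $X$ is compact. To *compute a point* $M\in X$ means to produce, for each given $n$, an index $i$ with $d(M,x_i)\le 2^{-n}$.

**Computable functions.** A function $f:X\to\mathbb R$ is *computable* if we have algorithms that compute:

- the value $f(x_i)$, given $i$;
- a number $\mu(k)$, given $k$, such that $d(x,x')\le 2^{-\mu(k)}$ implies $|f(x)-f(x')|\le 2^{-k}$.

**Local maxima.** A point $M$ is a *local maximum* of $f$ if $f(x)\le f(M)$ for all $x$ in some neighborhood of $M$. We do not assume that this inequality is strict.

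## 3 Results

The main result is the following theorem from [3].

**Proposition 1.** *There is an algorithm that:*

- *takes a computable set $X$, a computable function $f:X\to\mathbb R$, and the exact (finite) number $m$ of local maxima of $f$, and*
- *computes all $m$ of these local maxima.*

*Comment.* The analogous statement for global maxima fails, even when there are exactly two of them; see [3, 4].

The companion result from [3] shows that the word "exact" matters.

**Proposition 2.** *Let $1\le m<m'$ be integers. There is no algorithm that:*

- *takes a computable function on $[0,m]$ whose number of local maxima is $m$ or $m'$, and*
- *returns the locations of all its local maxima.*

*Comment.* The case $m=0$ must be excluded. Every computable function on a computable set has a local maximum, so in this case we would know that the number is $m'$.

## 4 Proof of Proposition 1

**The test.** For $c\in X$ and $r>0$, let

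$$G(c,r)=\min_{x\in X}\ \max\bigl(\,|d(x,c)-r|,\ f(c)-f(x)\,\bigr).\tag{1}$$

The minimum is attained, since $X$ is compact. The expression being minimized is non-negative, and it vanishes exactly when $d(x,c)=r$ and $f(x)\ge f(c)$. Therefore,

$$G(c,r)>0\iff f(x)<f(c)\ \text{ for all } x \text{ with } d(x,c)=r.\tag{2}$$

This includes the case when no such $x$ exists.

If we move $c$ or $x$ so that both the distance moved and the change in $f$ are at most $\varepsilon$, then the expression being minimized changes by at most $\varepsilon$. This has two consequences:

- $G(c,r)$ is continuous in $c$.
- We can compute $G(x_i,r)$ from $i$ and a rational $r$. Indeed, restricting the minimum to the finitely many points $x_1,\ldots,x_{N(\max(k,\mu(k)))}$ changes it by at most $2^{-k}$.

**The algorithm.** Given $n$, we search for a rational number $r\in(0,2^{-n}]$ and points $c_1,\ldots,c_m$ of the dense sequence such that

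$$G(c_j,r)>0\ \text{ for all } j,\qquad d(c_j,c_l)>2r\ \text{ for all } j\ne l.\tag{3}$$

We return the points $c_1,\ldots,c_m$.

To carry out the search, we enumerate the candidates $(r,c_1,\ldots,c_m)$. At step $k$, we evaluate the left-hand sides of (3) with accuracy $2^{-k}$ for the first $k$ candidates. We accept a candidate if all its inequalities hold with a margin greater than $2^{-k}$. An accepted candidate satisfies (3), and if some candidate satisfies (3), then the search stops.

**Why the answer is correct.** On the closed ball of radius $r$ around $c_j$, the function $f$ attains its maximum. By (2), this cannot happen at distance exactly $r$ from $c_j$. So it happens in the open ball, and hence at a local maximum of $f$.

By (3), the $m$ balls are disjoint. Since $f$ has only $m$ local maxima, each ball contains exactly one of them, and none is missed. Thus, $c_1,\ldots,c_m$ approximate all the local maxima with accuracy $r\le 2^{-n}$.

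**Why the algorithm stops.** Let $M_1,\ldots,M_m$ be the local maxima. For every sufficiently small rational $r>0$, these points are more than $2r$ apart, and each $M_j$ maximizes $f$ on the open ball of radius $2r$ around $M_j$.

A point $x$ with $d(x,M_j)=r$ and $f(x)\ge f(M_j)$ would also maximize $f$ on this open ball. It would then be a local maximum different from $M_1,\ldots,M_m$, which is impossible. So, by (2), the inequalities (3) hold for $c_j=M_j$. They are strict inequalities between continuous functions of $c_1,\ldots,c_m$, so they also hold for sufficiently close points of the dense sequence. Hence, the search stops.

**Keeping the same order for all accuracies.** Run the search once, for $n=0$, obtaining $(r^*,c_1^*,\ldots,c_m^*)$. Number the local maxima so that $d(M_j,c_j^*)<r^*$. In all later searches, add to (3) the strict inequalities

$$d(c_j,c_j^*)+r<r^*,\qquad j=1,\ldots,m.$$

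They hold for $c_j=M_j$ and all small $r$, so the search still stops. They also place the $j$-th new ball inside the $j$-th original one, so $d(c_j,M_j)\le 2^{-n}$ for every $n$. Thus, we compute each point $M_j$. ∎

*Comment.* Formula (1) lets us check (2) without computing the maximum of $f$ over the sphere $d(x,c)=r$. No algorithm computes that maximum in general. For example, take $X=\{-1,0,1+a\}$ with a computable $a\ge0$, and let $f(x)=x$, $c=0$, and $r=1$. The maximum over the sphere is $1$ if $a=0$ and $-1$ if $a>0$, and these two cases cannot be distinguished algorithmically (see the next section).

## 5 Proof of Proposition 2

**Main idea.** As in [3], we reduce from the halting problem by using extra peaks of height $a\ge 0$. We place these peaks on a slope, so that the domain does not depend on $a$.

**The functions.** Let $P=\{1,\ldots,m\}$, and let $Q$ be a set of $m'-m$ rational numbers in $(0,1/2)$. Fix a rational $a_0>0$ smaller than all distances between distinct points of $Q\cup\{0,1/2\}$. For $0\le a\le a_0$ and $x\in[0,m]$, let

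$$f_a(x)=-\operatorname{dist}(x,P)+\max\bigl(0,\ a-2\operatorname{dist}(x,Q)\bigr).$$

This function is 3-Lipschitz, and it can be computed from $a$.

- If $a=0$, its set of local maxima is $P$, which has $m$ points.
- If $a>0$, the second term adds disjoint peaks on the intervals $[q-a/2,\,q+a/2]\subset(0,1/2)$, $q\in Q$. On each of them, the slope of $f_a$ is first $3$ and then $-1$; elsewhere on $[0,1]$ it is $1$. So the set of local maxima is $P\cup Q$, which has $m'$ points.

**The reduction.** Given a Turing machine, let $a=a_0\cdot2^{-t}$ if it halts at step $t$, and let $a=0$ if it never halts. By simulating $k$ steps, we obtain $a$ with accuracy $2^{-k}$.

Suppose that we could return the local maxima of $f_a$, as a finite list of rational approximations with accuracy $1/8$. This list would contain a number smaller than $3/4$ exactly when $a>0$, that is, exactly when the machine halts. This contradicts the undecidability of the halting problem. ∎

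## References

1. E. Bishop, *Foundations of Constructive Analysis*, McGraw-Hill, New York, 1967.
2. L. Gayral and M. Hoyrup, "Computable ergodic optimisation," arXiv:2607.11404, 2026.
3. O. Kosheleva, M. Ceberio, and V. Kreinovich, *When We Know the Number of Local Maxima, Then We Can Compute All of Them*, Technical Report UTEP-CS-16-49, University of Texas at El Paso, 2016.
4. V. Kreinovich, A. Lakeyev, J. Rohn, and P. Kahl, *Computational Complexity and Feasibility of Data Processing and Interval Computations*, Kluwer, Dordrecht, 1997.
5. S. Le Roux and M. Ziegler, "Singular coverings and non-uniform notions of closed set computability," arXiv:cs/0610080.
6. K. Villaverde and V. Kreinovich, "Locating local extrema under interval uncertainty: multi-D case," *Proceedings of NAFIPS'2012*, Berkeley, California, 2012.
7. K. Weihrauch, *Computable Analysis*, Springer, Berlin, 2000.
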